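# Predictive Information Rate in Log-concave Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an additive constant, the largest predictive information rate (PIR) of a stationary Markov process of order $N$ in which $N+1$ consecutive samples have a log-concave density. The Gaussian members of this class are the AR($N$) processes, whose PIR stays below $N-\frac14\log_2(\pi N)$ bits. Without assuming linear dynamics or a smooth density, we prove that the PIR is less than $N+9$ bits, while exponential autoregressions approach $N$ bits. The Gaussian formula, evaluated at the Yule–Walker coefficients, holds throughout the class with an error of order $\log N$, and this order is optimal. For processes defined by a convex interaction among $N+1$ samples at arbitrary lags, we obtain a ceiling of $N$ bits plus one nat. The Gaussian duality between the PIR and the multi-information rate does not extend to log-concave processes.

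## I. Introduction

The *predictive information rate* (PIR), introduced by Abdallah and Plumbley [1], measures how much a sample of a stationary process reveals about the future once the past is known. Write $\overleftarrow X_t$ and $\overrightarrow X_t$ for the samples before and after time $t$, and $X_{s:t}=(X_s,\dots,X_t)$. The PIR is

$$b_\mu=I(X_0;\overrightarrow X_0\mid\overleftarrow X_0). \tag{1}$$

Its companions are the entropy rate, the multi-information rate and the residual or erasure entropy rate [3]:

$$h_\mu=H(X_0\mid\overleftarrow X_0),\qquad \rho_\mu=H(X_0)-h_\mu,\qquad r_\mu=H(X_0\mid\overleftarrow X_0,\overrightarrow X_0). \tag{2}$$

Thus $b_\mu=h_\mu-r_\mu$. All entropies are differential, and logarithms are natural.

For a Gaussian AR($N$) process with prediction coefficients $\psi_k$, Abdallah and Plumbley [2] showed that the PIR equals

$$b_G=\tfrac12\log\Big(1+\sum_{k=1}^N\psi_k^2\Big). \tag{3}$$

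Their examples indicated that this is greatest when all the poles approach $1$ or all approach $-1$, which gives a little under $N$ bits. We ask how far that ceiling can be raised if Gaussianity and linearity are replaced by log-concavity alone. The answer is $\frac14\log N+O(1)$. The general upper bound is (16), the comparison with (3) is (18), and the sharper bound for convex interactions is (26). Matching examples follow each derivation.

The closest earlier results concern independent variables. For an AR(1) process with innovations $U_t$, the PIR is $H(U_1+\psi_1U_0)-H(U_0)$, so an upper bound on it is a reverse entropy power inequality. For log-concave innovations such bounds go back to Cover and Zhang [4]; see [5] for the sharp constants at $\psi_1=\pm1$ and their history. The sharp entropic Rogers–Shephard inequalities of Pandis [6] cover linear autoregressions of any order whose $\psi_k$ are all nonpositive.

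Those inequalities do not apply to nonlinear dynamics. Bobkov and Madiman [7] do estimate entropies of general log-concave vectors and processes. Their errors are of order one per coordinate, however, which is too large to locate even the leading term of the ceiling.

## II. Log-concave Markov processes

Fix $N\ge1$. By a *log-concave Markov process of order $N$* we mean a stationary real-valued Markov process of that order for which $X_{0:N}$ has a log-concave density $p$ on $\mathbb R^{N+1}$. Longer blocks need not be log-concave, and $p$ may jump at the edge of its support. Any log-concave $p$ whose first $N$ and last $N$ coordinates have the same marginal defines such a process. Reversing time gives another member of the class, with the same finite entropy rate $h_\mu=H(X_{0:N})-H(X_{1:N})$.

We use some standard facts. Log-concave densities are bounded and have exponential tails. Marginals of log-concave functions are log-concave, by Prékopa's theorem [8]. A log-concave density $f$ on $\mathbb R^k$ satisfies [7]

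$$-\log\|f\|_\infty\le H(f)\le k-\log\|f\|_\infty, \tag{4}$$

and the left inequality holds for every density. When $k=1$, the standard deviation of $f$ is at most $1/\|f\|_\infty$ [9, Lemma 5.5].

We shall compare both $h_\mu$ and $r_\mu$ with the sensitivity of $p$ to translation. For $v\in\mathbb R^{N+1}$ put

$$g(v)=\int\min\{p(x),p(x+v)\}\,dx,\qquad \lambda(v)=\lim_{\delta\downarrow0}\frac{1-g(\delta v)}{\delta}. \tag{5}$$

If $f$ is log-concave and integrable on the line, and its level set at height $u$ has length $\ell(u)$, then

$$\frac1\delta\int\big[f-\min\{f,f(\cdot+\delta)\}\big]=\int_0^\infty\min\{1,\ell(u)/\delta\}\,du\ \uparrow\ \|f\|_\infty .$$

Applying this on lines parallel to $v$ gives $\lambda(v)=|v|\int_{v^\perp}\sup_t p(y+tv)\,dy$. Cauchy's projection formula, integrated over the level sets of $p$, then shows that $\lambda$ is a norm of the form

$$\lambda(v)=\int|\xi\cdot v|\,d\nu(\xi) \tag{6}$$

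for a finite measure $\nu$ on the unit sphere.

Definition (5) is unaffected by linear changes of coordinates. Suppose that $v$ belongs to a basis, and let $T$ be the corresponding coordinate of $X_{0:N}$. Then $\lambda(v)$ is the mean height of the conditional density of $T$ given the other coordinates. By (4) and Jensen's inequality,

$$H(T\mid\text{other coordinates})\ge-\log\lambda(v). \tag{7}$$

Finally, $\delta\mapsto-\log g(\delta v)$ is convex by Prékopa's theorem. It vanishes at zero and has right derivative $\lambda(v)$ there, so

$$g(v)\le e^{-\lambda(v)}. \tag{8}$$

These properties of $\lambda$ are known. Its unit ball is the polar projection body of $p$, and (8) is the device used to prove Zhang's inequality in [10, 11]. It is also closely related to the $L_1$-Fisher information of Hao and Jog [12].

### A. Entropy rate

Our first aim is to construct an impulse response that starts at a height of order $e^{h_\mu}$ and grows slowly in the norm $\lambda$. This requires an estimate that depends on how many samples are perturbed, but not on $N$.

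Split a block of $N+1$ consecutive samples as $(Y,W)$, where $W$ consists of the last $k$ samples and $Y$ may be empty. Identify $w\in\mathbb R^k$ with $(0,w)\in\mathbb R^{N+1}$. Let $f_Y$ be the conditional density of $W$. Draw $W'$ from $f_Y$, conditionally independently of the process given $Y$, and put $D=W'-W$.

Choose vectors $u_1,\dots,u_k\in\mathbb R^k$ that maximise $|\det(u_1,\dots,u_k)|$ subject to $\lambda(u_i)\le1$, and work in the coordinates of this Auerbach basis. Replacing $u_i$ by $w/\lambda(w)$ cannot increase the absolute determinant, so $\lambda(w)\ge\|w\|_\infty$. The chain rule and (7) give

$$H(W\mid Y)\ge\sum_{i=1}^k H\big(W_i\mid Y,(W_j)_{j\ne i}\big)\ge0 .$$

Hence $\mathbb E\log\|f_Y\|_\infty\le k$ by (4). Since

$$\frac{f_y(w)f_y(w+z)}{\|f_y\|_\infty}\le\min\{f_y(w),f_y(w+z)\},$$

inequality (8) yields

$$\mathbb E\,\frac{e^{3\lambda(D)/4}}{\|f_Y\|_\infty}\le\int_{\mathbb R^k}g(z)e^{3\lambda(z)/4}\,dz\le\int_{\mathbb R^k}e^{-\|z\|_\infty/4}\,dz=8^kk!\,.$$

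Taking logarithms and using Jensen's inequality, we find that

$$\tfrac34\,\mathbb E\lambda(D)\le k\log(8e)+\log k!\le\tfrac12k(k+1)\log(8e).$$

Now let $\varepsilon$ be any function of the process with $|\varepsilon|\le1$ and $\mathbb E[\varepsilon\mid Y]=0$. Then $\mathbb E[\varepsilon W']=0$, so $\mathbb E[\varepsilon W]=-\mathbb E[\varepsilon D]$. Because $\lambda$ is a norm,

$$\lambda\big(\mathbb E[\varepsilon W]\big)\le c\binom{k+1}{2},\qquad c=\tfrac43\log(8e)<4.11. \tag{9}$$

To construct the impulse response, let $m$ be the conditional median of $X_0$ given $\overleftarrow X_0$, and set

$$\varepsilon=\operatorname{sign}(X_0-m),\qquad v_t=\mathbb E[\varepsilon X_t].$$

The sequence $(v_t)$ is bounded. Since $\mathbb E[\varepsilon\mid\overleftarrow X_0]=0$, we have $v_t=0$ for $t<0$ and $v_0=\mathbb E|X_0-m|$. The Laplace density maximises entropy for a given mean absolute value, so

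$$h_\mu\le H(X_0-m)\le\log(2ev_0). \tag{10}$$

For $t\ge0$, apply (9) to the block $X_{t-N:t}$, taking $Y$ to be its samples at negative times. At most $t+1$ samples remain, and therefore

$$\lambda(v_{t-N:t})\le c\binom{t+2}{2}. \tag{11}$$

### B. Residual or erasure entropy rate

By the Markov property, $r_\mu=H(X_0\mid X_{-N:-1},X_{1:N})$. Let $f$ be the corresponding random conditional density, which need not be log-concave. Let $Q$ be the density of $X_{-N:N}$, and $Q^\delta$ the density obtained by adding $\delta>0$ to $X_0$ alone. Write $\mathbf e_0,\dots,\mathbf e_N$ for the standard basis of $\mathbb R^{N+1}$.

Both $Q$ and $Q^\delta$ are built from the law of $X_{-N:-1}$ by $N+1$ transitions. Consider the transition at time $t$, where $0\le t\le N$. Factor $p=\bar p\,q$ into the density of the first $N$ coordinates and the transition density. Factor its translate by $\delta\mathbf e_{N-t}$ in the same way, as $p^\delta=\bar p^\delta q^\delta$. Then

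$$\int\bar p\,|q-q^\delta|\le\|p-p^\delta\|_1+\|\bar p-\bar p^\delta\|_1\le2\|p-p^\delta\|_1=4\big(1-g(\delta\mathbf e_{N-t})\big).$$

Pass from $Q$ to $Q^\delta$ by replacing the transitions one at a time, beginning with the last. The left side above is exactly the $L^1$ change caused by the replacement at time $t$. Consequently

$$\mathbb E\|f-f(\cdot-\delta)\|_1=\|Q-Q^\delta\|_1\le4\sum_{j=0}^N\big(1-g(\delta\mathbf e_j)\big).$$

For any density $f$, testing on half-lines gives $\frac12\|f-f(\cdot-\delta)\|_1\ge\int_{x-\delta}^xf$ for every $x$. Divide by $\delta$ and let $\delta\downarrow0$. Lebesgue's differentiation theorem and Fatou's lemma bound $\mathbb E\|f\|_\infty$, and with (4) and Jensen's inequality we obtain

$$e^{-r_\mu}\le\mathbb E\|f\|_\infty\le2\sum_{j=0}^N\lambda(\mathbf e_j). \tag{12}$$

### C. Predictive information rate

It remains to bound the sum in (12) using the impulse response. Associate with each $\xi$ in (6) the polynomials

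$$P_\xi(z)=\sum_{j=0}^N\xi_jz^j,\qquad P^*_\xi(z)=\sum_{j=0}^N\xi_jz^{N-j}.$$

For an analytic function $F$, write

$$M_s(F)=\exp\Big(\frac1{2\pi}\int_{-\pi}^\pi\log|F(se^{i\omega})|\,d\omega\Big).$$

This geometric mean is multiplicative in $F$, and $M_1$ is the Mahler measure.

The function $\hat v(z)=\sum_{t\ge0}v_tz^t$ is analytic in the unit disk. Jensen's formula gives $M_s(\hat v)\ge v_0$ for $0<s<1$. The coefficient of $z^t$ in $P^*_\xi\hat v$ is $\xi\cdot v_{t-N:t}$, so

$$v_0M_s(P^*_\xi)\le M_s(P^*_\xi\hat v)\le\sum_{t\ge0}s^t|\xi\cdot v_{t-N:t}| .$$

Integrating against $\nu$, and using (6), (10) and (11), gives

$$\int M_s(P^*_\xi)\,d\nu(\xi)\le\frac{2ec\,e^{-h_\mu}}{(1-s)^3}. \tag{13}$$

The time-reversed process gives the same bound for $P_\xi$.

This estimate degenerates as $s\to1$, so we average over radii, using the weight $w(s)=(1+s)^{-2}$ on $(0,1)$. For $0\le x\le1$,

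$$\int_0^1w=\frac12,\qquad \int_0^1w(s)\log(1-s)\,ds=-\frac{\log2}{2},\qquad \int_0^1w(s)\log\max\{x,s\}\,ds=\log\frac{1+x}{2}. \tag{14}$$

The second identity follows by integration by parts. In the third, both sides vanish at $x=1$ and have derivative $1/(1+x)$.

By Jensen's formula, $M_s(\alpha+\beta z)=\max\{|\alpha|,s|\beta|\}$. For complex $\alpha$ and $\beta$, not both zero, (14) therefore gives

$$|\alpha|+|\beta|=2\exp\int_0^1w(s)\log\big[M_s(\alpha+\beta z)\,M_s(\beta+\alpha z)\big]\,ds .$$

Factor $P_\xi=\prod_{i=1}^N(\alpha_i+\beta_iz)$, allowing $\beta_i=0$. Then $P^*_\xi=\prod_i(\beta_i+\alpha_iz)$ and $\sum_j|\xi_j|\le\prod_i(|\alpha_i|+|\beta_i|)$. It follows that

$$\begin{aligned}\sum_{j=0}^N|\xi_j|&\le2^N\exp\int_0^1w(s)\log\big[M_s(P_\xi)M_s(P^*_\xi)\big]\,ds\\&\le8\cdot2^N\int_0^1w(s)(1-s)^3\big[M_s(P_\xi)+M_s(P^*_\xi)\big]\,ds .\end{aligned} \tag{15}$$

For the second line, multiply each $M_s$ by $(1-s)^3$. By (14) this divides the exponential by $8$. Then apply the arithmetic–geometric mean inequality on two copies of $(0,1)$, whose total weight is one.

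Integrating (15) against $\nu$ and using (13), we obtain

$$\sum_{j=0}^N\lambda(\mathbf e_j)\le16ec\,2^Ne^{-h_\mu}.$$

With (12) this gives $e^{b_\mu}\le32ec\,2^N<358\cdot2^N$. Thus *every log-concave Markov process of order $N$ satisfies*

$$\boxed{\,b_\mu<(N+9)\log2\,}. \tag{16}$$

### D. Comparison with the Gaussian formula

Let $R$ be the covariance matrix of $X_{0:N}$. Let $\psi_1,\dots,\psi_N$ be the Yule–Walker coefficients, that is, those of the best affine predictor from $N$ samples. Let $\sigma^2$ be its error variance, put $a_0=1$ and $a_k=-\psi_k$, and define $b_G$ by (3).

Consider the convex set of vectors $\mathbb E[\varepsilon X_{0:N}]$ with $|\varepsilon|\le1$ and $\mathbb E\varepsilon=0$. By (9) with $k=N+1$, we have $\lambda\le c(N+1)^2$ on this set.

Given $u\ne0$, let $T=u\cdot X_{0:N}$ have density $f_T$ and median $m$. Taking $\varepsilon=\operatorname{sign}(T-m)$ shows that the support function of the set at $u$ is at least

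$$\mathbb E|T-m|\ge\frac1{4\|f_T\|_\infty}\ge\frac14\sqrt{u^\top Ru}.$$

Its closure therefore contains the ellipsoid $v^\top R^{-1}v\le1/16$, and so

$$\lambda(v)\le4c(N+1)^2\sqrt{v^\top R^{-1}v}. \tag{17}$$

The Gaussian AR($N$) process with parameters $\psi_k$ and $\sigma^2$ is stable and has the same block covariance $R$. By (3), the conditional variance of one of its samples given all the others is $\sigma^2e^{-2b_G}$. Conditioning only within a block cannot make that variance smaller, so $(R^{-1})_{jj}\le e^{2b_G}/\sigma^2$. Combining (12), (17) and the Gaussian entropy bound $e^{h_\mu}\le\sqrt{2\pi e}\,\sigma$ gives

$$e^{b_\mu-b_G}\le8c\sqrt{2\pi e}\,(N+1)^3 .$$

In the other direction, $(R^{-1})_{NN}=\sigma^{-2}$, so (7) and (17) give $e^{-h_\mu}\le4c(N+1)^2/\sigma$. The residual $\sum_ka_kX_{j-k}$ has variance $\sigma^2$ and equals $a_jX_0$ plus a function of other samples. Hence $|a_j|e^{r_\mu}\le\sqrt{2\pi e}\,\sigma$. Some $|a_j|$ is at least $e^{b_G}/\sqrt{N+1}$, so

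$$e^{b_G-b_\mu}\le4c\sqrt{2\pi e}\,(N+1)^{5/2}.$$

Since $8c\sqrt{2\pi e}<e^5$, *every log-concave Markov process of order $N$ satisfies*

$$\boxed{\ \Big|\,b_\mu-\tfrac12\log\Big(1+\sum_{k=1}^N\psi_k^2\Big)\Big|\le3\log(N+1)+5\ }. \tag{18}$$

This also constrains the processes that come near the ceiling. Let $\zeta_1,\dots,\zeta_N$ be the poles of the Yule–Walker filter, and put

$$\Delta=N\log2-b_\mu+3\log(N+1)+5 .$$

By (18) and Parseval's identity, some $z$ on the unit circle has $\prod_k|z+\zeta_k|\ge2^Ne^{-\Delta}$. The parallelogram law gives

$$|z+\zeta_k|^2\le4-|z-\zeta_k|^2\le4e^{-|z-\zeta_k|^2/4},$$

so $\sum_k|z-\zeta_k|^2\le8\Delta$. The mean of the poles is real, whence $N(\operatorname{Im}z)^2\le8\Delta$. The nearer of $\pm1$ lies within $\sqrt2\,|\operatorname{Im}z|$ of $z$. For that choice of sign,

$$\sum_{k=1}^N|\zeta_k\mp1|^2\le48\Delta. \tag{19}$$

A PIR of $N-o(N)$ bits therefore forces all but $o(N)$ of the poles to gather at one of the two points singled out in [2].

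## III. Autoregressive examples

We first take stable recursions $\sum_{k=0}^Na_kX_{t-k}=U_t$, with $a_0=1$ and independent, identically distributed log-concave innovations. These belong to the class of Section II, because products, linear images and weak limits preserve log-concavity. Their entropy rate is $H(U_0)$.

### A. Gaussian AR($N$) processes

The poles lie inside the unit disk, so expanding the filter polynomial gives the classical bound $|a_k|\le\binom Nk$ [13]. Equality is approached as the poles meet at $1$ or at $-1$. Thus

$$\sup b_G=\tfrac12\log\binom{2N}{N}\le N\log2-\tfrac14\log(\pi N), \tag{20}$$

and the two sides of the inequality differ by $o(1)$. This is the ceiling suggested in [2].

### B. Exponential AR($N$) processes

Let the innovations be unit exponentials, the extremal laws in [5], so that $h_\mu=1$. Adding $x$ to $X_0$ while fixing the other samples replaces $U_k$ by $U_k+a_kx$ for $0\le k\le N$. The conditional density of $X_0$ at this displaced value is proportional to

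$$e^{-x\sum_ka_k}\prod_{k=0}^N\mathbf 1\{U_k+a_kx\ge0\}.$$

Place all the poles at $-\beta$, with $0<\beta<1$. Then $a_k=\binom Nk\beta^k>0$, and the conditional law is a translated exponential of rate $(1+\beta)^N$. Hence

$$r_\mu=1-N\log(1+\beta),\qquad b_\mu=N\log(1+\beta). \tag{21}$$

Letting $\beta\to1$ shows that *the supremum of the PIR over log-concave Markov processes of order $N$ lies between $N$ and $N+9$ bits*. By (20), the limit of $b_\mu-b_G$ is at least $\frac14\log(\pi N)$. The order of the error in (18) is therefore optimal too.

### C. Autoregression modulo one

For an integer $L\ge2$, let

$$X_t=(LX_{t-N}+U_t)\bmod1,$$

with $U_t$ uniform on $[0,1/L)$. This has a stationary version in which any $N$ consecutive samples are independent and uniform, and hence jointly log-concave.

Given the past, $X_0$ is uniform on an arc of length $1/L$, which multiplication by $L$ maps bijectively onto the circle. Knowing $X_N$ as well leaves it uniform on a set of measure $1/L^2$. Thus $b_\mu=\log L$, which is unbounded. Log-concavity of $N+1$ consecutive samples in (16) cannot be weakened to log-concavity of $N$.

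## IV. Processes with a convex interaction

A different argument gives a better constant when the process is specified by a convex energy. It also allows the interacting samples to be arbitrarily far apart.

Fix integers $0=k_0<\dots<k_N=d$ and put $Z_t=(X_{t+k_0},\dots,X_{t+k_N})$. Let $V:\mathbb R^{N+1}\to\mathbb R$ be convex and of at most polynomial growth. We consider stationary Gibbs processes with energy $\sum_tV(Z_t)$. This means that the conditional density $f$ of $X_0$, given all other samples, is proportional to $e^{-\phi}$, where

$$\phi(X_0)=\sum_{j=0}^NV(Z_{-k_j}).$$

We assume that $X_0$ has finite moments of all orders and that $h_\mu>-\infty$. All finite blocks then have densities, and $G=\nabla V(Z_0)$ exists almost surely and has finite moments. After a translation we may suppose that $\mathbb EX_0=0$.

### A. Entropy rate

We need an inequality form of Shannon's formula for the entropy gain of a filter [14]. Take a nonzero $a\in\mathbb R^{N+1}$ and put $A(z)=\sum_ja_jz^{k_j}$. Let $B$ be the matrix that sends $X_{1:n+d}$ to $(a\cdot Z_1,\dots,a\cdot Z_n)$.

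The matrix $BB^\top$ is the covariance of $n$ consecutive samples of a Gaussian process with spectrum $|A(e^{i\omega})|^2$. Its determinant is a product of $n$ prediction variances. By the Kolmogorov–Szegő formula, each is at least $M_1(A)^2$.

Complete $B$ with $d$ orthonormal rows spanning its kernel. The resulting square matrix has absolute determinant at least $M_1(A)^n$. Each added output has variance at most $(n+d)\mathbb EX_0^2$. Subadditivity of entropy gives

$$nH(a\cdot Z_0)+O(\log n)\ge H(X_{1:n+d})+n\log M_1(A).$$

Since $H(X_{1:n+d})\ge(n+d)h_\mu$, letting $n\to\infty$ gives $H(a\cdot Z_0)\ge h_\mu+\log M_1(A)$.

Akhtari and Vaaler [15, Theorem 1.1] proved that $|a_j|\le\binom NjM_1(A)$ for every increasing sequence of exponents $k_0,\dots,k_N$. Consequently

$$|a_j|\le\binom Nj\exp\big(H(a\cdot Z_0)-h_\mu\big). \tag{22}$$

### B. Residual or erasure entropy rate

Write $x_+$ and $x_-$ for the positive and negative parts of $x$. Because $\phi$ is finite and convex, and $f'=-\phi'f$ almost everywhere,

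$$\int x\phi'(x)f(x)\,dx=1,\qquad \int\phi'f=0,\qquad \int(\phi')_+f=\|f\|_\infty .$$

Now $\phi'(X_0)=\sum_j\partial_jV(Z_{-k_j})$ almost surely. Averaging the first two identities and using stationarity gives

$$\mathbb E[G\cdot Z_0]=1,\qquad \sum_j\mathbb EG_j=0. \tag{23}$$

The third identity then gives

$$e^{-r_\mu}\le\mathbb E\|f\|_\infty\le\sum_{j=0}^N\mathbb E(G_j-\mathbb EG_j)_+ . \tag{24}$$

### C. Predictive information rate

Fix $j$, and let $S$ be the event $G_j>\mathbb EG_j$. If its probability $\theta$ is zero, the $j$th term of (24) vanishes. Otherwise $0<\theta<1$, and we average the tangent planes of $V$ over $S$ and over its complement:

$$\ell_1(z)=\mathbb E[V(Z_0)+G\cdot(z-Z_0)\mid S],\qquad \ell_0(z)=\mathbb E[V(Z_0)+G\cdot(z-Z_0)\mid S^c].$$

These are deterministic affine functions, and both lie below $V$. By (23) and $\mathbb EZ_0=0$,

$$\theta\,\mathbb E(V-\ell_1)(Z_0)+(1-\theta)\,\mathbb E(V-\ell_0)(Z_0)=1 .$$

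Put $T=\theta(1-\theta)(\ell_1-\ell_0)(Z_0)$. We have $(\ell_1-\ell_0)_+\le V-\ell_0$ and $(\ell_1-\ell_0)_-\le V-\ell_1$. Also, $\exp(-t_+/\theta-t_-/(1-\theta))$ is a probability density in $t$. Nonnegativity of relative entropy therefore gives

$$H(T)\le\mathbb E\Big[\frac{T_+}{\theta}+\frac{T_-}{1-\theta}\Big]\le1 .$$

Apart from an additive constant, $T=a\cdot Z_0$, where $a=\mathbb E[(G-\mathbb EG)\mathbf 1_S]$. The $j$th component of this vector is exactly the $j$th term of (24). By (22),

$$\mathbb E(G_j-\mathbb EG_j)_+\le\binom Nje^{1-h_\mu}. \tag{25}$$

Summing over $j$, we conclude that *every process of this section, whatever its lags, satisfies*

$$\boxed{\ \mathbb E\|f\|_\infty\le2^Ne^{1-h_\mu},\qquad b_\mu\le N\log2+1\ }. \tag{26}$$

## V. Laplace and moving-average examples

### A. Asymmetric Laplace AR($N$) processes

Take the filter of Section III B, with innovation density proportional to $e^{-\max\{u,-\kappa u\}}$ for $\kappa>0$. This process has a convex interaction, and $h_\mu=1+\log(1+1/\kappa)$.

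When $U_0,\dots,U_N$ are all positive, $\phi'(X_0)=(1+\beta)^N$. Hence

$$\mathbb E\|f\|_\infty\ge(1+\beta)^N\Big(\frac\kappa{1+\kappa}\Big)^{N+1}.$$

Letting $\kappa\to\infty$ and $\beta\to1$ shows that the constant in the first inequality of (26) is best possible for every $N$.

The change of variables used in [2] expresses the PIR of an autoregression as $I\big(U_0;(U_k-a_kU_0)_{k=1}^N\big)$. Mutual information is lower semicontinuous under weak convergence, so (21) gives $\liminf_{\kappa\to\infty}b_\mu\ge N\log(1+\beta)$. The supremum of the PIR for convex interactions therefore lies between $N$ and $N+1.45$ bits.

### B. Moving averages and duality

In [2], inverting the spectrum turns a Gaussian AR($N$) process into an MA($N$) process and exchanges $b_\mu$ with $\rho_\mu$. A natural log-concave counterpart of MA($N$) is the class of stationary processes whose finite blocks all have log-concave densities and whose autocovariance vanishes beyond lag $N$.

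Known results control $\rho_\mu$ in this class. By the slicing theorem of Klartag and Lehec [16], in the entropy form of [7], there is an absolute constant $C$ such that every log-concave vector in $\mathbb R^n$ has entropy within $Cn$ of the Gaussian with the same covariance.

Here the matching Gaussian process is MA($N$), so its multi-information rate is at most $\frac12\log\binom{2N}N$, by the formula in [2] and the coefficient bound of Section III A. Its marginal entropy is at least $H(X_0)$, and its entropy rate is at most $h_\mu+C$. Thus

$$\rho_\mu\le N\log2-\tfrac14\log(\pi N)+C. \tag{27}$$

For large $N$ and $\beta$ near one, the PIR in (21) exceeds (27). No correspondence between the two log-concave classes can then exchange the two rates. The sharp constant $C=\frac12\log(2\pi/e)$, given in the preprint [17], would extend this conclusion to every $N\ge2$.

## VI. Discussion and conclusions

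The ceiling of about one bit per order found for Gaussian autoregressions follows from stationarity, the Markov property and log-concavity of a single block. Non-Gaussian innovations raise it by $\frac14\log N+O(1)$. Allowing arbitrary nonlinear dynamics within the class adds at most a further constant. The Gaussian formula remains accurate to $O(\log N)$, and processes near the ceiling retain the pole structure of the Gaussian maximisers. These bounds hold for observations of infinite precision, with no added noise.

We have not determined the best additive constant in the bound on $b_\mu$. It lies between zero and nine bits in general, and between zero and one nat for convex interactions. In the exponential limit, the whole of that nat is lost in the step $H(f)\ge-\log\|f\|_\infty$. This suggests that the supremum is exactly $N$ bits, but we have no proof of that, even for general log-concave chains of order one.
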